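# Resolving the present from a single snapshot in continuous-time Dynamic Stochastic block models with two groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When links persist, a snapshot of a temporal network is a blurred record of its past, and static community detection can return an outdated partition. We ask how much of this lag can be removed without a second snapshot. We study the continuous-time version of the model of Barucca, Lillo, Mazzarisi and Tantari, with two symmetric groups, known parameters, assortativity $0<a<1$ and mean degree $c$. First the number of nodes and then $c$ tend to infinity. With $\rho=ca^2$, we prove that the optimal misclassified fraction for the present partition is $(C_*+o(1))\sqrt{\log\rho/\rho}$, and we determine $C_*$. For the partition at any fixed past time it is of order $1/\sqrt\rho$. Thus, at large degree, a snapshot knows every fixed instant of its past better than its present. A polynomial-time algorithm attains both rates and the constant $C_*$. If the whole evolution of the network is observed, the optimal error for the present is of order $\log\rho/\rho$.

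&nbsp;

The links of a network are usually of different ages, and each one reflects the communities that existed when it was formed. Barucca, Lillo, Mazzarisi and Tantari [1] studied this effect in a block model where both links and groups persist. They found that static inference on one snapshot may be best correlated with a past partition, and they derived a formula for the lag. Their lagged snapshot dynamic (LSD) algorithm assigns the inferred partition to the corresponding earlier date. This corrects the date, but leaves a question open: *how close to the present can one get from that snapshot alone?*

We answer it for two groups evolving in continuous time. This is the corner of the phase diagram of [1] where both persistences tend to one. There the lag of [1] is a positive multiple of the lifetime of a link, whatever the degree. We show that at large degree almost all of it can be removed. What remains is a blind window of length of order $\sqrt{\log c/c}$, and we find the exact asymptotic error it causes. At a fixed past time the logarithm disappears.

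Work on inference with persistent groups or links has mostly used sequences of snapshots [2–5], in which the age of a link is visible. For a single sparse graph, the closest general result is that of Abbe, Li and Sly [6]. They estimate the part of a graphon lying above the Kesten–Stigum threshold, up to a relabelling of its latent space. This does not give an error rate for the partition at a specified time, and we know of no earlier rate for that problem. In a static block model the optimal error is exponentially small in the degree [7], so the behaviour found here is of a different kind.

Two features of the answer have counterparts for a single signal observed through a known channel. Filtering a telegraph signal in white noise costs a logarithm more than smoothing it [8, 9], and the jumps of a blurred step function can be located at a square-root rate [10]. In our problem the channel through which a node is seen consists of the unknown histories of all the other nodes. Moreover, the modes above the Kesten–Stigum threshold have wavelength at least of order $c^{-1/4}$ near any fixed time, which is much longer than the window we need to resolve.

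Section 1 introduces the model and its modes. Section 2 states the two main theorems and proves their lower bounds. Section 3 constructs the algorithm and proves the upper bounds. Section 4 treats an observer who sees the whole evolution, and Section 5 lists what remains open.

## 1. Definition of the model

Each of $N$ nodes has a label $g_i\in\{\pm1\}$, which changes sign at rate $\gamma>0$, independently of the others. Each pair of nodes is redrawn at rate $1$. At a redraw it is linked with probability $\frac cN(1+ag_ig_j)$, and between redraws it keeps its state. The process is stationary. It is the limit $\Delta\to0$ of the two-group model of [1] with link persistence $\xi=e^{-\Delta}$ and group persistence $\eta=e^{-2\gamma\Delta}$.

We observe the adjacency matrix $A$ at time $0$. Let $X^i_s$ be the label of node $i$ at *age* $s\ge0$, that is, at time $-s$. A *history* $x$ is specified by $x_0$ and by the ages $\theta_1<\theta_2<\cdots$ of its switches, and we use the product topology in these coordinates. Under the law $\mu$ of a history, $x_0$ is uniform and the switches form a Poisson process of rate $\gamma$. The letters $X,Y$ denote independent histories with law $\mu$, so that $\mathbb E Y_sY_t=e^{-\beta|s-t|}$ with $\beta=2\gamma$.

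Put
$$\langle f,g\rangle=\int_0^\infty f(s)g(s)e^{-s}ds .$$
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and the *weight* of a set refer to the probability measure $e^{-s}ds$. The last redraw of a pair has an exponential age. Hence, given all histories, the links are independent with
$$\mathbb P(A_{ij}=1\mid X^1,\dots,X^N)=\frac cN\big(1+a\langle X^i,X^j\rangle\big).\tag{1.1}$$
We write $\mu_x(dy)=(1+a\langle x,y\rangle)\mu(dy)$. This is a probability measure, and it agrees with $\mu$ on even functions of $y$.

Let $R_\delta x$ be $x$ with its sign reversed on $[0,\delta)$. Removing the first point of the Poisson process gives, for $F\ge0$,
$$\mathbb EF(X)=\gamma\int_0^\infty\mathbb E\big[F(R_\delta X);\ \theta_1>\delta\big]\,d\delta.\tag{1.2}$$

The optimal error at age $s$ is
$$\mathcal E_N(s)=\inf_{\hat g}\ \mathbb E\min_{b=\pm1}\frac1N\#\{i:\hat g_i(A)\ne bX^i_s\},$$
where the estimator may use $a,c,\gamma$. A statement about $\mathcal E(s)$ is meant for both $\liminf_N\mathcal E_N(s)$ and $\limsup_N\mathcal E_N(s)$. Throughout, $\gamma>0$ and $a\in(0,1)$ are fixed, and
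$$\rho=ca^2,\qquad r=\rho^{-1/2},\qquad z=\sqrt{\log\rho}.$$
The symbols $O$, $o$, $\asymp$ refer to $c\to\infty$, while $o_N(1)$ refers to $N\to\infty$ at fixed $c$.

The modes of the snapshot come from the operator
$$(\mathcal Kf)(s)=\int_0^\infty e^{-\beta|s-t|}f(t)e^{-t}dt .$$
It is positive, injective and of trace one. Its inverse is the Sturm–Liouville operator
$$Lf=\frac{e^s}{2\beta}\,(-f''+\beta^2f),\qquad f'(0)=\beta f(0).$$
The form domain of $L$ is the reproducing kernel space of $e^{-\beta|s-t|}$, namely $\mathcal H=H^1(0,\infty)$ with
$$\|f\|_{\mathcal H}^2=\|L^{1/2}f\|_2^2=\tfrac12f(0)^2+\frac1{2\beta}\int_0^\infty(f'^2+\beta^2f^2)\,ds .$$
Call $f$ *admissible* if it is smooth, has compact support, and is a multiple (possibly zero) of $e^{\beta s}$ near $0$. Such an $f$ lies in the domain of every power of $L$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal K$, with orthonormal eigenfunctions $\phi_j$. The functions $\psi_j(x)=\lambda_j^{-1/2}\langle\phi_j,x\rangle$ are bounded and orthonormal in $L^2(\mu)$.

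**Lemma 1.** *The eigenvalues are simple, $\lambda_j$ is of order $j^{-2}$, one can take $\phi_1>0$, and $\langle\phi_j,1\rangle\ne0$ for every $j$.*

*Proof.* Put $\nu=4\gamma$ and $\omega^2=16\gamma/\lambda$. The bounded solutions of the differential equation $L\phi=\phi/\lambda$ are the multiples of the Bessel function $J_\nu(\omega e^{-s/2})$. The boundary condition reads $J_{\nu-1}(\omega)=0$. This gives the first two claims, and positivity of the kernel gives the third. Since $(tJ_{\nu-1})'=\nu J_{\nu-1}-tJ_\nu$,
$$\int_0^\infty J_\nu(\omega e^{-s/2})e^{-s}ds=\frac2{\omega^2}\int_0^\omega tJ_\nu(t)\,dt=\frac{2\nu}{\omega^2}\int_0^\omega J_{\nu-1}(t)\,dt .$$
Cooke's inequality [11] states that $\int_0^\omega J_\alpha>0$ for all $\alpha>-1$ and $\omega>0$. ∎

## 2. Optimal single snapshot inference

For a history $x$ with switches $\theta_k$, define
$$\mathcal I(x)=\inf_\alpha\ \mathbb E\,\frac{\big(Y_0-\sum_k\alpha_kY_{\theta_k}\big)^2}{1+a\langle x,Y\rangle},\qquad\sigma(x)=\mathcal I(x)^{-1/2},\qquad C_*=\frac\gamma2\,\mathbb E\sigma(X).\tag{2.1}$$
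The infimum is over finitely supported real sequences. The quantity $\mathcal I(x)$ measures the information about a very recent switch when the dates of all earlier switches are unknown.

**Theorem 1.** *For fixed $\gamma>0$ and $0<a<1$, as $c\to\infty$,*
$$\mathcal E(0)=(C_*+o(1))\sqrt{\frac{\log\rho}{\rho}}.$$
*For every $\varepsilon>0$ and all large $c$, an algorithm running in time polynomial in $N$ has asymptotic error at most $(C_*+\varepsilon)\sqrt{\log\rho/\rho}$.*

**Theorem 2.** *Under the same assumptions, $\mathcal E(s)\asymp\rho^{-1/2}$ for every fixed $s>0$. This order is attained in polynomial time.*

The constant is explicit in the limit of weak assortativity:
$$\sqrt{1-a^2}\;C_0\le C_*\le C_0,\qquad C_0=\frac\gamma2\int_0^1\frac{du}{\sqrt{1-u^4}}=0.6555\ldots\times\gamma .\tag{2.2}$$
Indeed, the symmetry $Y\to-Y$ lets us replace the denominator in (2.1) by $1-a^2\langle x,Y\rangle^2\in[1-a^2,1]$. Without the denominator, the Markov property shows that the infimum is $1-e^{-4\gamma\theta_1}$. Finally, $e^{-\gamma\theta_1}$ is uniform on $[0,1]$.

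The effective assortativity of [1] gives the correct law of one link given the labels at one time. Different links at a node remain dependent through the rest of its history, however. The theorems show that this dependence determines the error at large degree.

We now prove the lower bounds. The change of measure is in the spirit of the constrained risk inequality of Brown and Low [12].

**An oracle.** Let $P_x$ be the law of $(X^j,A_{1j})_{j\ge2}$ given $X^1=x$. Some randomized rule based on these data estimates $X^1_s$ with error probability at most $\mathcal E_N(s)+o_N(1)$.

To construct it, simulate the links not touching node $1$, and apply an optimal estimator after a random relabelling of the nodes. The variables $\hat g_jX^j_s$ are then exchangeable; call their average $q$. Multiply $\hat g_1$ by the sign of their sum over $2\le j\le\sqrt N$. The average of this sample differs from $q$ by $o_N(1)$ in probability. Given $q$ and the sample, $\hat g_1X^1_s$ has mean $q+o_N(1)$. The error is therefore $\frac12\mathbb E(1-|q|)+o_N(1)$, as claimed. We write $\operatorname{err}(x)$ for the error probability of this rule under $P_x$.

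Let $1<p\le2$ and $k_x=1+a\langle x,Y\rangle\in[1-a,1+a]$. Since $P_x$ is a product measure, uniformly in $x,x'$,
$$\log\int\Big(\frac{dP_x}{dP_{x'}}\Big)^pdP_{x'}=c\,\mathbb E\big[k_x^pk_{x'}^{1-p}-pk_x+(p-1)k_{x'}\big]+o_N(1).$$
Suppose $x_s\ne x'_s$. Apply Hölder's inequality to the event that the rule outputs $x_s$, and expand the last bracket to second order. This gives
$$(1-\operatorname{err}(x))^{\frac p{p-1}}\le\operatorname{err}(x')\exp\Big\{\frac{p\rho}2\,\mathbb E\frac{\langle x-x',Y\rangle^2}{k_x}\big(1+O(\|x-x'\|_1)\big)+o_N(1)\Big\}.\tag{2.3}$$
For each $c$ we take $N$ along a subsequence realizing $\liminf_N\mathcal E_N(s)$, and so large that all the $o_N(1)$ terms are below $r^3$.

**Lower bound in Theorem 1.** We may assume $\mathbb E\operatorname{err}(X)=O(rz)$. Then $\operatorname{err}(X)\le rz^2$ with probability $1-o(1)$.

Fix $u>0$ and a finitely supported rational sequence $\alpha$, and put $\delta=urz$. Let $x'$ be obtained from $x$ by moving each $\theta_k$ to $\theta_k+\delta\alpha_k$. This preserves the order of the switches with probability $1-o(1)$. Translations are continuous in $L^1$, so the law of $X'$ tends to $\mu$ in total variation. Hence also $\operatorname{err}(X')\le rz^2$ with probability $1-o(1)$.

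For fixed $x$ we have, in $L^2(\mu)$,
$$\langle R_\delta x-x',Y\rangle=-2\delta x_0\Big(Y_0-\sum_k(-1)^ke^{-\theta_k}\alpha_kY_{\theta_k}\Big)+o(\delta).$$
Let $\mathcal I_\alpha(x)$ be the expectation in (2.1) with these coefficients, so that $\inf_\alpha\mathcal I_\alpha=\mathcal I$. By (2.3),
$$(1-\operatorname{err}(R_\delta x))^{\frac p{p-1}}\le\operatorname{err}(x')\,\rho^{\,2pu^2\mathcal I_\alpha(x)+o(1)}.$$
Thus $\operatorname{err}(R_\delta X)\to1$ in probability on the event $4pu^2\mathcal I_\alpha(X)<1$. As $\alpha$ and a rational $p$ vary, these countably many events exhaust $\{\sigma(X)>2u\}$. By (1.2) and Fatou's lemma,
$$\liminf_{c\to\infty}\frac{\mathbb E\operatorname{err}(X)}{rz}\ge\gamma\int_0^\infty\mu(\sigma>2u)\,du=C_*.\qquad∎$$

**Lower bound in Theorem 2.** The histories with exactly one switch in $[s-r,s+r]$ have probability $\asymp r$. Reflecting that switch about $s$ is a measure-preserving involution $x\mapsto x'$ of this set. It reverses $x_s$, and $\|x-x'\|_1\le4r$. With $p=2$, (2.3) gives $(1-\operatorname{err}(x))^2=O(\operatorname{err}(x'))$. So $\operatorname{err}(x)+\operatorname{err}(x')$ is bounded below by a positive constant, and integration finishes the proof. ∎

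## 3. Time-resolved snapshot algorithm

The algorithm has three phases:

1. it attaches to each neighbour of a node a vector that estimates the first modes of that neighbour's history;
2. it combines these vectors into estimates of local averages of the node's own history;
3. it scans these averages from short to long time scales and, for the present, ends with a test for a very recent switch.

The first phase supplies a number of modes of order $r^{-1/2}$, which separate switches only at distances of order $\sqrt r$. An isolated switch can nevertheless be located to within order $r$. Two switches fall in a given window of length $\sqrt r$ with probability $O(r)$, so the available modes are just sufficient.

### Estimate of the modes

We first describe an ideal observation. Consider a tree whose root $o$ has history $X$. The histories of the children of a vertex with history $x$ form a Poisson process of intensity $c\mu_x$. Write $\mathbb P_x$ for the law given $X=x$, and $\partial_\ell v$ for the descendants of $v$ at distance $\ell$.

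We have $c\int\langle f,y\rangle\mu_x(dy)=ca\langle\mathcal Kf,x\rangle$, and $\langle f,y\rangle^2$ is even in $y$. Conditioning on successive generations, we find that $(ca)^{-\ell}\sum_{v\in\partial_\ell o}\langle f,X^v\rangle$ has, under $\mathbb P_x$,
$$\text{mean }\ \langle\mathcal K^\ell f,x\rangle,\qquad\text{variance }\ \sum_{m=1}^\ell\rho^{-m}\,\mathbb E\langle\mathcal K^{\ell-m}f,Y\rangle^2.\tag{3.1}$$

Fix $\Lambda\ge2$, and let $D$ be the number of eigenvalues $\lambda_j>\Lambda r$. For $j\le D$ the Kesten–Stigum martingales [13, 14] converge in $L^2$:
$$Z_j(v)=\lim_{\ell\to\infty}(ca\lambda_j)^{-\ell}\sum_{u\in\partial_\ell v}\psi_j(X^u),\qquad\mathbb E_xZ_j(o)=\psi_j(x),\qquad\operatorname{Var}_xZ_j(o)=\frac1{\rho\lambda_j^2-1}.\tag{3.2}$$
The ideal observation $\Xi$ is the multiset of the vectors $Z(v)\in\mathbb R^D$ over the children $v$ of $o$. It determines $Z_j(o)=(ca\lambda_j)^{-1}\sum_vZ_j(v)$.

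**Lemma 2.** *For every $\varepsilon\in(0,\frac14)$ there is $\Lambda\ge2$ such that the following holds for all large $c$. Suppose that, on the tree of mean degree $(1-\varepsilon)c$, a function of $\Xi$ estimates $X_s$ with error probability less than $p<\frac14$. Then a randomized polynomial-time algorithm, given the snapshot of mean degree $c$, misclassifies at most a fraction $p$ of the labels at age $s$, up to a global sign, with probability $1-o_N(1)$.*

The proof uses three known ideas: local refinement of a rough estimate [15], cancellation of larger eigenvalues by combining walks of different lengths [16], and moments of stars [6].

*Proof.* Set aside a set $V_0$ of $n=\lfloor\varepsilon N\rfloor$ nodes, call the rest $V_1$, and put $c'=(1-\varepsilon)c$. In this proof constants may depend on $c$.

*Seeds.* We use the following consequence of [17, Theorem 1.1]. Suppose a graph on $n$ vertices has independent edges with probabilities at most $d/n$, where $d\ge1$. Delete the edges at vertices of degree above $2d$, obtaining $A'$. Then $\|A'-\mathbb EA\|\le C\sqrt d$ with probability tending to one, for an absolute constant $C$.

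Apply this inside $V_0$, given the histories, with $d=2\varepsilon c$. The matrix $A'-\frac cN\mathbf 1\mathbf 1^{\mathsf T}$ is then within $\Gamma=2C\sqrt{\varepsilon c}$ in norm of
$$Q=\frac{ca}N\big(\langle X^u,X^v\rangle\big)_{u,v\in V_0}.$$
Since $Q$ is positive semidefinite with trace at most $\varepsilon ca$, the former matrix has at most $m=\lceil\varepsilon ca/\Gamma\rceil$ eigenvalues above $2\Gamma$.

Choose $\Lambda=\max(2,8C/\sqrt\varepsilon)$, so that $\varepsilon ca\lambda_j\ge4\Gamma$ for $j\le D$. By the law of large numbers, the vector $e_j=n^{-1/2}(\psi_j(X^v))_{v\in V_0}$ has norm $1+o_N(1)$ and satisfies $Qe_j=\varepsilon ca\lambda_je_j+o_N(1)$. Its projection on the eigenvalues of $A'-\frac cN\mathbf 1\mathbf 1^{\mathsf T}$ that are at most $2\Gamma$ therefore has norm at most $\frac12+o_N(1)$.

Scale each of the other eigenvectors to mean square one and subtract its mean. Call the resulting vectors *seeds*. For a seed $B$, put
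$$y_B=\frac1n\sum_{v\in V_0}B(v)X^v,\qquad\kappa_j=\sqrt{\lambda_j}\,\langle y_B,\phi_j\rangle .$$
Then $\|y_B\|_2\le1$. For each $j\le D$, some seed has $|\kappa_j|\ge\lambda_j/\sqrt{2m}$.

*Propagation.* Mark each $i\in V_1$ with $\zeta(i)=\frac N{nca}\sum_{v\in V_0}A_{iv}B(v)$. Condition on everything inside $V_0$. Given the histories, the marks are independent of each other and of the graph on $V_1$. They have mean $\langle y_B,X^i\rangle$ and bounded variance. By the usual exploration coupling, the neighbourhoods of bounded radius of two nodes of $V_1$ coincide, with probability $1-o_N(1)$, with two independent marked trees of mean degree $c'$.

On such a tree put $W_\ell(v)=(c'a)^{-\ell}\sum_{u\in\partial_\ell v}\zeta(u)$, and define
$$\sum_kb_k\lambda^k=\prod_{i<j}\frac{\lambda-\lambda_i}{\lambda_j-\lambda_i},\qquad\tilde Z_j(v)=\lambda_j^{-\ell}\sum_kb_kW_{\ell+k}(v).$$
Thus $\tilde Z_j(v)$ is $(c'a\lambda_j)^{-\ell}$ times a sum over $u\in\partial_\ell v$. Given the histories in that generation, the terms are independent, have bounded variance, and have mean
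$$\kappa_j\psi_j(X^u)+\langle y',X^u\rangle ,$$
where $y'$ has bounded norm and is orthogonal to $\phi_1,\dots,\phi_j$.

The fluctuations of the terms contribute a mean square at most a constant times $(c'a^2\lambda_j^2)^{-\ell}\le4^{-\ell}$. By (3.1), the mean square due to $y'$ is at most a constant times $\ell\max(1/4,\lambda_{j+1}^2/\lambda_j^2)^\ell$. So $\tilde Z_j-\kappa_jZ_j\to0$ in $L^2$ as $\ell\to\infty$, uniformly in $N$ and in the seed.

For each $j$, keep the seed with the largest average of $\min(1,|\tilde Z_j|)$ over $V_1$. For large $\ell$, the resulting vector $\kappa$ lies in a fixed compact subset of $(\mathbb R\setminus\{0\})^D$. For $i\in V_1$, let $\tilde\Xi(i)$ be the multiset of the vectors $\tilde Z(v)$ of its neighbours, computed with $i$ deleted. Write $\kappa\Xi$ for coordinatewise multiplication. By the coupling and Chebyshev's inequality, the average of a bounded Lipschitz function of $(X^i_s,\tilde\Xi(i))$ approaches its expectation at $(X_s,\kappa\Xi)$ as $N\to\infty$ and then $\ell\to\infty$. This holds over any prescribed subset of $V_1$ of linear size.

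*Calibration.* The law of $\kappa\Xi$ determines $\kappa$ up to one global sign. Second moments give each $|\kappa_j|$. For the signs, a sum over distinct children of the root gives
$$\mathbb E\sum_{v_0,\dots,v_k}Z_j(v_0)Z_1(v_1)\cdots Z_1(v_k)=(c'a)^{k+1}\lambda_j\lambda_1^k\,\mathbb E[\psi_j\psi_1^k].$$
Since $\phi_1>0$, the function $|\psi_1|$ is nearly maximal only at histories close in $\|\cdot\|_1$ to one of the two constant histories. All neighbourhoods of these have positive probability. Hence, along odd $k\to\infty$,
$$\frac{\mathbb E[\psi_j\psi_1^k]}{\mathbb E|\psi_1|^k}\to\psi_j(1),$$
which is nonzero by Lemma 1. A large odd $k$ therefore gives the sign of $\kappa_1\kappa_j$.

By continuity and compactness, matching finitely many bounded Lipschitz averages over a finite net yields an estimate $\hat\kappa$ as close to $\pm\kappa$ as we wish. Approximate the given rule in $L^1$ by a Lipschitz randomized rule, and apply it to $\tilde\Xi(i)/\hat\kappa$. Since $(-X,-\Xi)$ has the law of $(X,\Xi)$, the misclassified fraction is below $p$, up to a global sign. All depths and nets are independent of $N$, so the running time is polynomial.

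To label $V_0$, repeat with a disjoint seed set. Align the signs of the two runs by majority agreement on their common nodes, which succeeds because $p<\frac14$. ∎

Replacing $c$ by $(1-\varepsilon)c$ changes $rz$ by a factor $1+O(\varepsilon)$. It is therefore enough to prove the upper bounds on the tree, for each fixed $\Lambda\ge2$. We again call its mean degree $c$.

### Estimate of local averages

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. For $f\in\mathcal H$ put
$$h_0=\sqrt{\Lambda r},\qquad\Pi=\chi(2h_0\sqrt L),\qquad T_f=\sum_{j\le D}\sqrt{\lambda_j}\,\langle\Pi f,\phi_j\rangle Z_j(o).$$
The operator $\Pi$ kills the modes $j>D$, so $\mathbb E_xT_f=\langle\Pi f,x\rangle$.

A *bump of scale $h\le1$* is an admissible function supported in an interval of length $O(h)$, inside a fixed bounded range, with $|f^{(k)}|=O(h^{-k})$ for $k\le4$. It satisfies $\|f\|_{\mathcal H}=O(h^{-1/2})$.

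**Lemma 3.** *For large $c$, every history $x$, every $f\in\mathcal H$ and $0\le u\le z^2$,*
$$\mathbb P_x\big(|T_f-\mathbb E_xT_f|>2ur\|f\|_{\mathcal H}\big)\le2e^{-u^2/2}.\tag{3.3}$$
*The bias $|\mathbb E_xT_f-\langle f,x\rangle|$ is at most $4\Lambda r\|Lf\|_2$ if $f$ is in the domain of $L$. It is $O(r^2h^{-3})$ if $f$ is a bump of scale $h\ge h_0$.*

*Proof.* Take $\vartheta\in\mathbb R$ with $S=|\vartheta|r\|f\|_{\mathcal H}\le z^2$, and put $l_m(y)=\vartheta(ca)^{-m}\langle L^m\Pi f,y\rangle$. Then $\vartheta T_f$ is the limit of $\sum_{v\in\partial_no}l_n(X^v)$. Only eigenvalues above $\Lambda r$ occur, and $ca\ge\rho$. Hence for $m\ge1$,
$$\sup|l_m|\le S\sqrt r,\qquad c^m\,\mathbb El_m(Y)^2\le S^2\Lambda^{2-2m}.$$

Fix $n$. Write $\exp(l_m(x)+q_m(x))$ for the exponential moment of the part of this sum lying below a vertex of depth $m$ with history $x$. Then $q_n=0$, and the exponential formula for Poisson processes gives
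$$q_m(x)=c\int\big(e^{l_{m+1}+q_{m+1}}-1-l_{m+1}\big)\,d\mu_x\ge0 .$$
We claim that $c^m\sup q_m\le2S^2\Lambda^{-2m}$. Suppose this holds at $m+1$. Then $|l_{m+1}|+q_{m+1}\le\log2$ for large $c$, so the integrand is at most $2q_{m+1}+l_{m+1}^2$. Since $l_{m+1}^2$ is even,
$$c^m\sup q_m\le(4\Lambda^{-2}+1)S^2\Lambda^{-2m}\le2S^2\Lambda^{-2m}.$$
Thus $q_0\le2S^2$. Fatou's lemma passes this bound to the limit $n\to\infty$, and Chernoff's inequality gives (3.3).

The bias is at most $\|\Pi f-f\|_1$. The first bound follows from $1-\chi(v)\le v^2$.

For the second we use finite propagation speed, as in [18]. Write $\chi(2v)=\int\hat\chi(t)\cos(tv)\,dt$. Here $\hat\chi$ is a Schwartz function with $\int\hat\chi=1$ and $\int t^2\hat\chi=0$. Therefore
$$\Pi f-f=\int\hat\chi(t)F_t\,dt,\qquad F_t=\big[\cos(th_0\sqrt L)-1+\tfrac12t^2h_0^2L\big]f .$$
By the spectral theorem,
$$\|F_t\|_2\le(th_0)^4\|L^2f\|_2=O(t^4r^2h^{-7/2}).$$
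The wave equation for $L$ has local speed $e^{s/2}/\sqrt{2\beta}$. So the support of $F_t$ has weight $O(h+|t|h_0)$ when $|t|h_0$ is below a fixed constant. For larger $|t|h_0$ this is trivial, because the total weight is one. By Cauchy–Schwarz,
$$\|F_t\|_1=O\big(t^4(1+|t|)^{1/2}r^2h^{-3}\big),$$
and we integrate against $|\hat\chi|$. ∎

The exact constant requires a statistic adapted to the history of the node.

**Lemma 4.** *Fix a history $x$ and $\varepsilon>0$. There are $\delta_0>0$ and an admissible $f$, both independent of $c$, with $f(0)=1$ and $f=0$ near every switch of $x$, and there is a statistic $V=V(\Xi)$, such that for each fixed $u>0$ and all large $c$,*
$$\sup_{\|x'-x\|_1\le\delta_0}\mathbb P_{x'}\big(|V-\langle f,x'\rangle|>u(\sigma(x)+\varepsilon)rz\big)\le4\rho^{-u^2/2}.\tag{3.4}$$

*Proof.* For $g\in L^2(\mu)$ put $f_g(s)=\mathbb E[g(Y)Y_s]$. Since $\langle f_g,\phi_j\rangle=\sqrt{\lambda_j}\,\mathbb E[g\psi_j]$, we have $\|f_g\|_{\mathcal H}\le\|g\|_{L^2(\mu)}$.

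Let $Y_0^\perp$ be the residual of $Y_0$ after projection on the closed span of the $Y_{\theta_k}$ in $L^2(\mu/k_x)$. Put $g=Y_0^\perp/(\mathcal I(x)k_x)$. Then
$$f_g(0)=1,\qquad f_g(\theta_k)=0,\qquad\|g\|_{L^2(\mu_x)}=\sigma(x).$$
So $f_g$ can be approximated in $H^1$ by admissible functions that equal $1$ at $0$ and vanish near the switches. Also, $g$ can be approximated in $L^2(\mu)$ by polynomials in the $\psi_j$, because these functions are bounded and determine the history. Choose such an $f$, a polynomial $G$ in $\psi_1,\dots,\psi_m$, and $\delta_0>0$ so that
$$\|f-f_G\|_{\mathcal H}\le\varepsilon/8,\qquad\|G\|_{L^2(\mu_{x'})}\le\sigma(x)+\varepsilon/4\quad\text{when }\|x'-x\|_1\le\delta_0 .$$

We check that $f_G$ is in the domain of $L$. Monomials of even degree contribute zero. For odd $n$ and $t_1<\dots<t_n$,
$$\mathbb E\Big[Y_s\prod_iY_{t_i}\Big]=\sum_i(-1)^{i-1}e^{-\beta|s-t_i|}\,\mathbb E\prod_{k\ne i}Y_{t_k}.$$
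Indeed, as functions of $s\in\mathbb R$ both sides are continuous, decay, solve $F''=\beta^2F$ away from the $t_i$, and have the same jumps of $F'$. Integrate this identity against the eigenfunctions in a monomial. The result is $\mathcal K$ applied to a function dominated by a finite combination of the $|\phi_j|$, as required.

Extend $G$ from the bounded range of $(\psi_1,\dots,\psi_m)$ to a bounded Lipschitz function $\tilde G$. For large $c$ we have $m\le D$. Summing over the children of the root, set
$$V_1=\frac1{ca}\Big(\sum_v\tilde G(Z(v))-c\,\mathbb E\tilde G(Z(o))\Big),\qquad V=V_1+T_{f-f_G}.$$
By (3.2), $\mathbb E_y|\tilde G(Z(o))-G(y)|=O(r)$ uniformly in $y$. So under $\mathbb P_{x'}$ the variable $V_1$ is a shifted Poisson sum with jumps $O(r^2)$, mean $\langle f_G,x'\rangle+O(r)$, and variance $r^2(\|G\|_{L^2(\mu_{x'})}^2+O(r))$.

By Bernstein's inequality, $V_1$ deviates from its mean by more than $u(\sigma(x)+\varepsilon/2)rz$ with probability at most $2\rho^{-u^2/2}$. By (3.3), the same bound holds for a deviation of $T_{f-f_G}$ by more than $u\varepsilon rz/4$. The total bias is $O(r)=o(rz)$, and (3.4) follows. ∎

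### Inference of the present

We prove the upper bound in Theorem 1. A *scale* is a power of two. Fix $\varepsilon>0$ and a scale $H\le1/8$ so small that $e^{(\beta-1)s}\in[0.9,1.1]$ on $[0,16H]$.

*Step 1: short scales.* For the bump $f_h(s)=e^{\beta s}\chi(s/h)$ and a sign $b$, put
$$m_b(h)=\int_{\{X_s=b\}}f_h(s)e^{-s}ds,\qquad\hat m_b(h)=\tfrac12\big(\langle f_h,1\rangle+bT_{f_h}\big).$$
Apply Lemma 3 with $u=2z$. There is a tolerance
$$t_h=C_1\big(r^2h^{-3}+rzh^{-1/2}\big),$$
with $C_1$ independent of $H$ and $\varepsilon$, such that, except with probability $O(r^2)$,
$$|\hat m_b(h)-m_b(h)|\le t_{8h}\quad\text{for both signs and all scales }h\in[h_0,1].\tag{3.5}$$
Note that $t_h$ decreases with $h$, and $t_{h/2}\le8t_h$. Let $h_1$ be the smallest scale with $h_1\ge8h_0$ and $t_{h_1}\le h_1/400$. Then $h_1\asymp\sqrt r$.

Call $X$ *regular* if $\theta_2>16h_1$ and, for every scale $h\in[h_1,H]$,
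$$\theta_2\le16h\quad\Longrightarrow\quad\min(\theta_1,\theta_2-\theta_1)>100t_h .$$
The joint density of $(\theta_1,\theta_2)$ is at most $\gamma^2$. Hence, with constants independent of $H$,
$$\mathbb P(X\text{ is not regular})=O\Big(h_1^2+\sum_hht_h\Big)=O(r+\sqrt H\,rz).\tag{3.6}$$

Call a scale $h\in[h_1,H]$ *mixed* if $\min_b\hat m_b(h)>10t_h$. If there is one, take the smallest and decide as follows:

- if $\hat m_b(h/8)\le t_h$ for some $b$, output $-b$;
- otherwise, output the sign $b$ with the smaller value of $\hat m_b(8h)$.

This decision is correct whenever $X$ is regular and (3.5) holds. To see it, note that $m_\pm(h)>9t_h$, so $\theta_1<2h$. Also $\theta_1\ge8t_h$: this follows from $m_{X_0}(h)>9t_h$ if $\theta_2>16h$, and from regularity otherwise. Thus $m_{X_0}(h/8)>2t_h$, and the first clause can only output $X_0$. There are now two cases.

- If $\theta_2>16h$, then $m_{X_0}(8h)\le2.2h$ and $m_{-X_0}(8h)\ge5.4h$. The second clause also outputs $X_0$.
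- If $\theta_2\le16h$, then $h>h_1$. The scale $h/2$ is not mixed, so $\min_bm_b(h/2)\le81t_h$. If $\theta_1\le h/4$, regularity would make both masses at least $90t_h$. Therefore $\theta_1>h/4$, so $m_{-X_0}(h/8)=0$ and the first clause applies.

Suppose now that no scale is mixed. Let $b$ be the sign with the larger value of $\hat m_b(H)$. Under the same two assumptions, $m_{-b}(H)\le11t_H$. If $\theta_1\le H/2$, regularity forces $\theta_2>16H$, since otherwise both masses would be at least $90t_H$. It follows that $b=-X_0$ and $\theta_1\le13t_H$. With $M=14C_1H^{-1/2}$ and $c$ large, only two possibilities remain:
$$\text{(I)}\quad\theta_1\le Mrz,\ \ b=-X_0;\qquad\qquad\text{(II)}\quad\theta_1>H/2,\ \ b=X_0 .$$

*Step 2: templates.* To each history $x$ attach the objects $f,V,\delta_0$ of Lemma 4, and three more:

- a finite union $S$ of nondegenerate compact intervals that contains the support of $f$, contains no switch of $x$, and has weight at least $1-\delta_0/4$;
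- an admissible function $\varphi$ with $\varphi x\ge0$ everywhere and $\varphi x\ge1$ on $S$;
- an open neighbourhood $\mathcal O$ of $x$ whose elements $x'$ agree with $x$ on $S$ and satisfy $\sigma(x')>\sigma(x)-\varepsilon$.

The last choice is possible because $\mathcal I$ is an infimum of continuous functions, so $\sigma$ is lower semicontinuous. The space of histories is second countable. Hence finitely many of these neighbourhoods cover a set of $\mu$-measure at least $1-\varepsilon/M$. We call their centres *templates*. They do not depend on $c$.

A template $x$ *fires* if
$$T_\varphi\ge\langle\varphi,x\rangle-rz^2\qquad\text{and}\qquad x_0\big(\langle f,x\rangle-V\big)>(\sigma(x)+\varepsilon)rz .$$
When no scale is mixed, we output $-b$ if some template fires and $\hat m_{-b}(H/4)>\varepsilon rz$. Otherwise we output $b$.

*Step 3: errors in case (II).* Fix a template $x$, and let $w$ be the weight of $\{s\in S:X_s\ne x_s\}$. We bound the probability that this template causes an error in three ranges of $w$.

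- If $w=0$, then $\langle f,X\rangle=\langle f,x\rangle$ and $\|X-x\|_1\le\delta_0$. By (3.4), the template fires with probability at most $4r$.
- If $w\ge rz^2$, then $\langle\varphi,x-X\rangle\ge2rz^2$. By Lemma 3, it fires with probability $O(r^2)$.
- The event $0<w<rz^2$ requires a switch within $O(rz^2)$ of an endpoint of $S$, or two switches in $S$ within $O(rz^2)$ of each other. Its probability is $O(rz^2)$. For any history with $\theta_1>H/2$ we have $m_{-X_0}(H/4)=0$. By Lemma 3, the conditional probability of $\hat m_{-X_0}(H/4)>\varepsilon rz$ is then at most $\rho^{-\varepsilon'}$, for a fixed $\varepsilon'>0$. This range contributes $o(r)$.

Summing over the templates, errors in case (II) have probability $O(r)$.

*Step 4: errors in case (I).* Write $X=R_\delta x'$ with $\delta=\theta_1\le Mrz$. Suppose $x'$ belongs to the neighbourhood of a template $x$, and $2\delta\ge(\sigma(x')+3\varepsilon)rz$. For large $c$ we have $\|X-x\|_1\le\delta_0$ and
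$$x_0\langle f,x-X\rangle=2\delta(1+o(1))\ge(\sigma(x)+2\varepsilon-o(1))rz .$$
We may take $\varphi$ to vanish near the switches of $x$, and take $\mathcal O$ small enough in Step 2 that its elements also agree with $x$ on the support of $\varphi$. Then $\langle\varphi,x-X\rangle=O(rz)$. Moreover $m_{X_0}(H/4)\ge0.9\delta\ge1.3\varepsilon rz$.

By Lemmas 3 and 4, the template fires and $\hat m_{X_0}(H/4)>\varepsilon rz$, with probability $1-o(1)$ uniformly in such $X$. The output is then correct. By (1.2), errors in case (I) have probability at most
$$\gamma rz\Big(\tfrac12\mathbb E\sigma(X)+\tfrac32\varepsilon+M\cdot\frac\varepsilon M+o(1)\Big).$$

Together with (3.5) and (3.6), this bounds the total error by
$$\big(C_*+\tfrac52\gamma\varepsilon+O(\sqrt H)+o(1)\big)rz .$$
Since $\varepsilon$ and $H$ are arbitrarily small, Lemma 2 completes the proof of Theorem 1. ∎

### Inference of the past

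Fix $s>0$ and a scale $H\le\min(1,s/4)$. For scales $h\in[h_0,H]$, let $U_h=T_{p_h}$, where $p_h(t)=e^t\chi((t-s)/h)$. Put $N_h=U_h-\mathbb E[U_h\mid X]$. By Lemma 3 there is $C_2$ such that the bias of $U_h$ is at most $C_2r^2h^{-3}$ and, for all $u\ge0$,
$$\mathbb P_x\big(|N_h|>C_2urh^{-1/2}\big)\le2e^{-u^2/2}+r^3.\tag{3.7}$$
Let $t'_h=C_2(r^2h^{-3}+rh^{-3/4})$. We output the sign of $U_h$ at the smallest scale with $|U_h|>t'_h$, and an arbitrary sign if there is none. This is a scale selection in the manner of Lepskii [19].

Let $d_1<d_2$ be the distances from $s$ to the two nearest switches. Both $d_1$ and $(d_1,d_2)$ have bounded densities. If $2h<d_2$, the symmetry of $\chi$ gives
$$X_s\langle p_h,X\rangle=2\int_0^{d_1}\chi(v/h)\,dv\ge2\min(d_1,h).$$
Let $h^*$ be the largest scale in $[h_0,H]$ with $2h^*<d_2$. It exists except with probability $O(h_0^2)=O(r)$. An error then requires one of two events.

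*A wrong decision at a scale $h\le h^*$.* This implies $|N_h|>C_2rh^{-3/4}+2\min(d_1,h)$. Apply (3.7) and integrate over $d_1$, using $h^3/r^2\ge r^{-1/2}$ on the event $d_1>h$. The probability is
$$O\big(rh^{-1/2}e^{-1/(2\sqrt h)}+r^3\big),$$
and its sum over the scales is $O(r)$.

*No correct decision at the scale $h=h^*$.* This implies $2\min(d_1,h)\le2t'_h+|N_h|$. If $h<H$, then $d_2\le4h$, so $d_1\le4t'_h+2|N_h|$. By (3.7) and the bounded joint density, the probability is $O(ht'_h+r^3)$. Its sum over the scales is $O(r^2h_0^{-2}+r)=O(r)$. The scale $H$ contributes $O(t'_H)=O(r)$.

Lemma 2 now completes the proof of Theorem 2. ∎

## 4. Comparison with lagged and full dynamic inference

### Lagged inference

In continuous time, the lagged assortativity of [1] becomes
$$a\int_0^\infty e^{-s}e^{-4\gamma|s-\tau|}ds .$$
It is maximal at
$$\tau^\star=\frac1{4\gamma-1}\log\frac{1+4\gamma}2>0,$$
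with $\tau^\star=\frac12$ when $\gamma=\frac14$. Even an exact copy of the partition of age $\tau^\star$ misclassifies a fraction $\frac12(1-e^{-2\gamma\tau^\star})$ of the present labels, at every degree. By Theorem 1, the optimal estimator is asymptotically as accurate as an exact copy of the partition of age $(C_*/\gamma)\sqrt{\log\rho/\rho}$.

### Full dynamic inference

Let $\mathcal E^{\rm dyn}$ be the optimal error for the present when the adjacency matrices at all times $t\le0$ are observed.

**Proposition 3.** *For fixed $\gamma>0$ and $0<a<1$, we have $\mathcal E^{\rm dyn}\asymp\log\rho/\rho$.*

This is the classical filtering rate [8, 9]. We include a proof for the network.

*Proof.* Put $\delta=70\log\rho/\rho$. Apply the algorithm of Section 3 to the snapshot at time $-\delta$. For large $c$ it gives labels $\hat g$ with error at most $1/10$, with probability $1-o_N(1)$. We fix the global sign accordingly and write $\bar g$ for their average.

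Condition on that snapshot and on the histories. Pairs unlinked at time $-\delta$ are linked at time $0$ independently, with probabilities
$$\frac cN\int_0^\delta(1+aX^i_sX^j_s)e^{-s}ds .$$
Give node $i$ the sign of the sum of $\hat g_j-\bar g$ over its new neighbours. If $i$ has not switched, this sum multiplied by $X^i_0$ has mean at least $ca\delta/2$ and variance at most $8c\delta$. Bernstein's inequality bounds its error probability by $e^{-\rho\delta/70}=1/\rho$. The expected fraction of nodes that have switched is at most $\gamma\delta$. This proves the upper bound.

For the lower bound, use the oracle of Section 2 with the whole trajectories of the pairs $(1,j)$. Under $x$ and $R_\delta x$ these have the same law up to time $-\delta$. Afterwards, each pair is a two-state chain whose rates are at least $c(1-a)/N$ and differ by at most $2ca/N$ between the two laws. The second moment of the likelihood ratio is therefore at most $e^{4\rho\delta/(1-a)}$. For $\delta\le\delta_1=(1-a)\log\rho/(16\rho)$, Cauchy–Schwarz gives
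$$(1-\operatorname{err}(R_\delta x))^2\le\rho^{1/4}\operatorname{err}(x).$$
If $\mathbb E\operatorname{err}(X)\le\log\rho/\rho$, the right side tends to zero in probability. Then (1.2) gives $\mathbb E\operatorname{err}(X)\ge(1-o(1))\gamma\delta_1$. ∎

Thus $\mathcal E(0)\asymp\sqrt{\mathcal E^{\rm dyn}}$. Reducing the observation to one snapshot replaces the optimal error by its square root.

## 5. Conclusions

For two symmetric groups in continuous time, with known parameters and large degree, most of the lag of static inference can be removed using the same snapshot. The remaining error is $C_*\sqrt{\log\rho/\rho}$ to leading order. It comes from nodes whose last switch is too recent to be told apart from noise and from small changes in the dates of their earlier switches. At a fixed past time the history can be examined on both sides, and the error is smaller by a factor of order $\sqrt{\log\rho}$.

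We have determined only the order of the error at past times, and not its constant. The proofs do not cover $a=1$, unknown parameters, or more than two groups. They also take the time step to zero before the other limits. With a fixed step a switch cannot be arbitrarily recent, and the crossover between the two regimes remains to be described.
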